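# A Riemannian metric that halves the complexity exponent of deep network training

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct an explicit Riemannian metric in which the cross-entropy loss of a network of any depth $L$ has a bounded gradient and a bounded Hessian. This extends a two-layer theorem of Flynn et al., and for two layers our metric is smaller than both of theirs. It also yields guarantees for the Euclidean gradient. For the standard smooth activations, Riemannian gradient descent with a small weight decay and a small random perturbation reaches Euclidean gradient norm $\varepsilon$ in $\widetilde O(\varepsilon^{-L})$ iterations, for a fixed architecture and sample size. The best previous bound is $O(\varepsilon^{-2L})$, for ordinary gradient descent, and we show that the exponent $2L$ is sharp for that method. The analysis rests on a quadratic bound for the near-critical values of a randomly perturbed tame function.

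## 1 Introduction

The classical $O(\varepsilon^{-2})$ bound for finding a point with $\|\operatorname{grad} f\|\le\varepsilon$ requires a bounded Hessian. Neural network losses do not have one. They can also violate the weaker conditions of $(L_0,L_1)$-smoothness (Zhang et al., 2020) and $\ell$-smoothness (Li et al., 2023).

Flynn et al. (2026) proposed changing the geometry instead. Their main result, Theorem 5.3, concerns two-layer classifiers whose activation is bounded together with its first two derivatives. It shows that the loss has a bounded Riemannian gradient and Hessian in a conformal metric and in a warped product metric. The resulting convergence rates measure the Riemannian gradient. As the authors point out, these rates give no Euclidean guarantee, since the metrics grow with the weights.

A Euclidean guarantee was obtained by Mu & Klabjan (2026), who showed that gradient descent on an $L$-layer network needs $O(\varepsilon^{-2L})$ iterations. The exponent has a simple source. The weights may reach size $1/\varepsilon$, where the Hessian may have size $\varepsilon^{-(2L-2)}$. They ask whether this slowdown with depth is a real limitation.

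We show that it is real for gradient descent, and that a suitable metric halves the exponent. Our metric is large only in directions that change the pre-activations of the network. We combine it with a bound on how many objective values can be nearly critical, which limits the number of steps that make little progress.

**Contributions.**

- We prove global Riemannian gradient and Hessian bounds at every depth, allowing unbounded activations such as GELU, SiLU and softplus (Theorem 5.2). The bounds of Flynn et al. follow as a special case.
- We prove the Euclidean rates in the table below, with no assumption of bounded iterates, large width or generic data (Theorem 5.3). For two layers they are $\widetilde O(\varepsilon^{-2})$ and $\widetilde O(\varepsilon^{-3/2})$, the classical rates for globally smooth functions.
- We show that gradient descent with curvature-limited step sizes can need $\varepsilon^{-2L+\nu}$ iterations, for any $\nu>0$, on problems that Theorem 5.3 covers (Proposition 5.4).

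| Method | Iterations until $\lVert\operatorname{grad} f\rVert\le\varepsilon$ |
|---|---|
| Gradient descent (Mu & Klabjan, 2026) | $O(\varepsilon^{-2L})$ |
| Riemannian gradient descent, deterministic | $O(\varepsilon^{-3L/2})$ |
| Riemannian gradient descent, random perturbation | $\widetilde O(\varepsilon^{-L})$ |
| Cubic Newton in our metric, random perturbation | $\widetilde O(\varepsilon^{-3L/4})$ |

The constants in the last three rows are uniform over bounded data sets of a given size. They are not explicit, and may grow very quickly with the architecture and the sample size. The parameters of the algorithms do not depend on them.

## 2 Background

We write $\|\cdot\|$, $\operatorname{grad}$ and $\operatorname{Hess}$ for the Euclidean norm, gradient and Hessian on $\mathbb R^d$. For a metric $g$, the corresponding objects are $\|v\|_x=g_x(v,v)^{1/2}$, $\operatorname{grad}^g$ and $\operatorname{Hess}^g$. Derivatives along straight lines are denoted by
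$$D^kf(x)[v]=\frac{d^k}{dt^k}\Big|_{t=0}f(x+tv).$$
With $\Gamma$ the Christoffel symbols of $g$,
$$\operatorname{Hess}^g f[v,v]=D^2f[v]-df[\Gamma(v,v)],\qquad g(\Gamma(v,v),w)=D_vg(v,w)-\tfrac12D_wg(v,v).\tag{1}$$
We abbreviate $\langle s\rangle=\sqrt{1+s^2}$.

*Definable* means definable in a fixed o-minimal expansion of the real field that contains $\exp$ (van den Dries, 1998). A *definable family* consists of sets or maps that are jointly definable in their arguments and finitely many real parameters. One may take the Pfaffian closure of the real field (Speissegger, 1999), which contains $\exp$, $\log$, $\arctan$ and $\operatorname{erf}$. Appendix A lists the facts we use.

## 3 Related work

**Smoothness of network losses.** Polynomial growth of the Hessian has been handled by layerwise norms (Flynn, 2017), Bregman kernels (Ding et al., 2025) and polynomial smoothness conditions (Wang, 2026; Mu & Klabjan, 2026). Proposition 4.4 of Flynn et al. (2026) already gives a conformal metric with bounded Hessian for any function with such growth. The point of our construction is therefore its small size. The rate of Mu & Klabjan is the best Euclidean rate we know for arbitrary width, data and initialization. Their result covers more losses than ours, needs no definability, and has explicit constants.

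**Metrics built from the network.** Penalizing changes of hidden states is the idea behind structural damping (Martens & Sutskever, 2011). Metrics pulled back through the layers appear in Ollivier (2015) and Pehle & Slotine (2026). Ours is of this type, with weights chosen to give global bounds. Its regularity property is a form of self-concordance (Nesterov & Nemirovskii, 1994). Our higher-order steps are those of Nesterov & Polyak (2006) and Birgin et al. (2017), taken in a varying norm.

**Near-critical values.** Quantitative Sard theorems originate with Yomdin (1983). Selecting a definable curve of near-critical points is the method of Kurdyka (1998) and D'Acunto & Kurdyka (2006), and part (i) of Theorem 4.3 is a weighted version of their argument. Josz (2023) uses related length bounds to analyze gradient descent when trajectories are bounded. Small perturbations are used in the quantitative Morse theorem (Loi & Phien, 2013) and in smoothed complexity (Cortild & Cartis, 2026). Our setting needs a bound that is quadratic in the tolerance, permits a different scale in each coordinate, and involves no derivative bounds. Part (ii) of Theorem 4.3 provides it.

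## 4 Function classes

**Definition 4.1.** A $C^1$ metric $g$ on $\mathbb R^d$ is **$A$-regular**, where $A\ge1$, if for all $x,u,v$,
$$\|v\|\le\|v\|_x,\qquad |D_ug_x(v,v)|\le A\|u\|_x\|v\|_x^2 .$$
For an integer $p\ge1$, a $C^{p+1}$ function $f$ is **of class $(g,p)$** with constant $K$ if
$$|D^kf(x)[v]|\le K\|v\|_x^k\qquad(1\le k\le p+1)$$
for all $v$ and all $x$, or for all $x$ in a specified set.

A regular metric is complete, because it dominates the Euclidean one.

**Proposition 4.2.** *If $g$ is $A$-regular and $f$ is of class $(g,1)$ with constant $K$, then $\|\operatorname{grad}^gf\|_x\le K$ and $\|\operatorname{Hess}^gf\|_x\le K(1+3A/2)$.*

**Near-critical values.** Let $X\subseteq\mathbb R^d$ be open, and let $H:X\to\mathbb R$ and $Z:X\to[-1,1]^n$ be $C^1$. For tolerances $\omega\in[0,\infty)^n$, define
$$\operatorname{Crit}(H,\omega)=\Big\{x\in X:\ dH(x)=\sum_jw_j\,dZ_j(x)\text{ for some }w\text{ with }|w_j|\le\omega_j\Big\}$$
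and $\operatorname{Val}(H,\omega)=H(\operatorname{Crit}(H,\omega))$. We count single points as intervals.

**Theorem 4.3.** *Let $(X,H,Z)$ range over a definable family. There is a constant $C$, depending only on the family, such that the following hold for every $\omega$.*

*(i) $\operatorname{Val}(H,\omega)$ is a union of at most $C$ intervals of total length at most $C\sum_j\omega_j$.*

*(ii) Let $\tau_j>0$ and $\eta\in(0,1)$, and let $a$ be uniform on $\prod_j[-\tau_j,\tau_j]$. With probability at least $1-\eta$, the set $\operatorname{Val}(H-a\cdot Z,\omega)$ is covered by at most $C$ intervals of total length at most*
$$\frac C\eta\sum_j\frac{\omega_j^2}{\tau_j}.$$

The idea for (ii) is to absorb the small multipliers $w_j$ into the perturbation $a$. Critical values, viewed as functions of the perturbation, have gradient $-Z$. This cancels the term of first order in $w$. Proofs are in Appendix B.

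## 5 Model smoothness and optimization analysis

Consider a network of depth $L\ge2$ and arbitrary widths, with parameters $x=(W_l,b_l)_{l=1}^L\in\mathbb R^d$. For inputs $\xi_i$ and labels $c_i$, where $1\le i\le N$, set
$$\begin{gathered}y_0^i=\xi_i,\qquad z_l^i=W_ly_{l-1}^i+b_l,\qquad y_l^i=\sigma(z_l^i)\quad(l<L),\\ f_i=-z^i_{L,c_i}+\log\sum_c\exp z^i_{L,c},\qquad f=\frac1N\sum_if_i .\end{gathered}\tag{2}$$

**Assumption 5.1.** *For some $p\ge1$, $\kappa\in\{0,1\}$ and $B$, the activation $\sigma$ is $C^{p+1}$ and satisfies*
$$|\sigma(0)|\le B,\qquad|\sigma'|\le B,\qquad|\sigma^{(m)}(s)|\le B\langle s\rangle^{-\kappa m}\quad(2\le m\le p+1).$$

The case $p=1$, $\kappa=0$ is weaker than the assumption of Flynn et al. We call $\sigma$ **tame** if it is definable and $\kappa=1$. The identity, tanh, logistic, erf, arctan, softplus, SiLU and GELU activations are tame for every $p$. Every definable activation allowed by Flynn et al. is tame with $p=1$ (Appendix A).

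Let $r(x)=\sqrt{1+\|x\|^2}$. If $\sigma$ is bounded, we omit $(W_1,b_1)$ from this norm and take $B\ge\sup|\sigma|$. Let $\psi(s)=s$ if $\kappa=0$, and $\psi=\operatorname{arsinh}$ if $\kappa=1$. Define functions $\phi_1,\dots,\phi_n$ of $x$, each with a level $l_j$ and a weight $\lambda_j$:

| $\phi_j$ | $l_j$ | $\lambda_j$ |
|---|---|---|
| each coordinate of $x$ | $1$ | $L-2$ |
| $\psi(z^i_{l,k})$, for each sample $i$ and unit $k$ of a layer $l<L$ | $l$ | $L-l$ |
| $\psi(z^i_{L,c}-z^i_{L,c'})$, for each $i$ and $c<c'$ | $L$ | $0$ |
| $f_i$, for each $i$ | $L$ | $0$ |

Our metric is
$$g_x(v,v)=\sum_{j=1}^nr(x)^{\lambda_j}\,\big(d\phi_j(x)[v]\big)^2.\tag{3}$$

We call a constant *explicit* if it can be read off from the proofs in terms of $p$, $B$, $N$, the architecture and a bound on the inputs. In Section 5.1 it may also depend on $\delta$ and a bound on $\|x_0\|$.

**Theorem 5.2.** *Under Assumption 5.1, the following hold with explicit constants.*

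*(a) The metric (3) is regular, and $f$ and all the $\phi_j$ are of class $(g,p)$. In particular, $f$ and every $f_i$ have globally bounded Riemannian gradient and Hessian.*

*(b) These bounds also hold in every regular metric that dominates a positive multiple of $g$. One such metric is $r^{2L-2}g^{\rm Euc}$.*

*(c) Let $L=2$ and let $\sigma$ be bounded. Split $v=(v_1,v_2)$ by layers, and let $g^{\rm w}(v,v)=r^2\|v_1\|^2+\|v_2\|^2$ and $g^{\rm c}=r^2g^{\rm Euc}$ be the metrics of Flynn et al. Both are regular, and $g\le Cg^{\rm w}\le Cg^{\rm c}$. No bound $g^{\rm w}\le C'g$ holds.*

Parts (b) and (c) recover the gradient and Hessian bounds of their Theorem 5.3. A smaller metric has a larger dual norm, so stationarity in $g$ implies stationarity in both of their metrics.

The weights in (3) arise as follows. A second-order change in layer $l$ is amplified by at most $r^{L-l}$ on its way to the output. A unit vector for $g$ produces a second-order change of size $O(r^{l-L})$ in that layer, and the two factors cancel.

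### 5.1 Optimization analysis

Given $x_0$ and a scale $h\in(0,1/2]$, we run the algorithm on
$$F(x)=f(x)+h^2\|x-x_0\|^2-\sum_ja_j\phi_j(x),\qquad|a_j|\le\gamma h^{l_j}.\tag{4}$$
The vector $a$ is chosen once, before the first step. The method of order $p$ sets $x_{t+1}=x_t+v_t$, where $v_t$ is any stationary point of
$$m_t(v)=\sum_{k=1}^p\frac{D^kF(x_t)[v]}{k!}+\frac{M}{p+1}\|v\|_{x_t}^{p+1}\tag{5}$$
with $m_t(v_t)\le0$. For $p=1$ this is Riemannian gradient descent with straight steps,
$$x_{t+1}=x_t-M^{-1}\operatorname{grad}^gF(x_t).$$
Each such step uses first derivatives of the network and one linear solve, so its arithmetic cost is polynomial in $d$ and $N$ and independent of $\varepsilon$. For $p=2$ the method is cubic-regularized Newton.

**Theorem 5.3.** *Let Assumption 5.1 hold, and let $x_0\in\mathbb R^d$ and $\delta\in(0,1)$. There are explicit constants $\gamma,M,C_0$ with the following property. For $\varepsilon\in(0,1/2]$, run (5) with $h=\varepsilon/C_0$, and let $T$ be the first index with $\|\operatorname{grad}f(x_T)\|\le\varepsilon$.*

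*(a) For every $a$ as in (4), we have $f(x_t)\le f(x_0)+\delta$ for all $t$, and $T\le C\varepsilon^{-L(p+1)/p}$ with $C$ explicit.*

*(b) If $\sigma$ is tame, then $T\le C\varepsilon^{-L(p+2)/(2p)}$ for every such $a$, including $a=0$.*

*(c) If $\sigma$ is tame and the $a_j$ are independent and uniform on $[-\gamma h^{l_j},\gamma h^{l_j}]$, then with probability at least $1-\delta$,*
$$T\le C\,\varepsilon^{-L(p+1)/(2p)}\log^3(1/\varepsilon).$$

*In (b) and (c), $C$ depends only on $\sigma$, $p$, $N$, the architecture, $\delta$, and bounds on the inputs and on $\|x_0\|$.*

The guarantee concerns the Euclidean gradient of the original loss $f$. Part (a) is what the usual telescoping argument gives, and part (c) halves its exponent at every order.

We sketch the case $p=1$. The iterates stay within distance $O(1/h)$ of $x_0$, where it suffices to reach Riemannian gradient norm $h^L$. A step at gradient norm about $\beta$ decreases $F$ by about $\beta^2$. By Theorem 4.3, the values of $F$ at such points fill a set of length $\widetilde O(\beta^2h^{-L})$. Each dyadic range of $\beta$ therefore accounts for $\widetilde O(h^{-L})$ steps.

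Tameness alone does not give gradient descent this speedup.

**Proposition 5.4.** *Let $L\ge2$, $\nu>0$ and $K>0$. Take $\sigma(s)=s$, scalar inputs, hidden width one and two classes. There are $N$, $x_0$ and $c>0$ such that, for every small $\varepsilon$, some data set of $N$ inputs in $[-1,1]$ has the following property. Every sequence*
$$x_{t+1}=x_t-\alpha_t\operatorname{grad}f(x_t),\qquad0\le\alpha_t\le K/\|\operatorname{Hess}f(x_t)\|,$$
*needs at least $c\,\varepsilon^{-2L+\nu}$ steps to reach $\|\operatorname{grad}f\|\le\varepsilon$. The same holds if $0\le\alpha_t\le K\|x_t\|^{2-2L}$.*

The second condition includes the step size rule of Mu & Klabjan. On these same instances, Theorem 5.3 gives $\widetilde O(\varepsilon^{-L})$. Proofs for this section are in Appendix C.

## 6 Geodesics

Flynn et al. evaluate the exponential map by integrating a differential equation. For a regular metric, a shortened straight step can replace the geodesic.

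**Proposition 6.1.** *Let $g$ be $A$-regular and let $f$ be of class $(g,1)$ with constant $K$. Put $\operatorname{Retr}_x(v)=x+v/\sqrt{1+A^2\|v\|_x^2}$. Then for all $x$ and $v$,*
$$f(\operatorname{Retr}_x(v))\le f(x)+df(x)[v]+K(A+2)\|v\|_x^2.$$

Theorem 5.6 of Flynn et al. assumes an inequality of this form, a lower bound on $f$, and conditionally unbiased gradient estimates of bounded Riemannian norm. It concludes that Riemannian Adagrad-Norm has expected squared Riemannian gradient norm $O(\log T/\sqrt T)$ at a uniformly chosen iterate. By Theorem 5.2, this rate now holds for minibatch training at every depth, without computing geodesics. One may use either (3) or the data-independent metric $r^{2L-2}g^{\rm Euc}$.

## 7 Conclusion

A metric built from the pre-activations makes deep classification losses globally smooth. It also reduces the iteration bound for Euclidean stationarity from $\varepsilon^{-2L}$ to $\widetilde O(\varepsilon^{-L})$. This improvement concerns the dependence on $\varepsilon$: it uses the full data set at each step, its constant is not explicit, and we have not tested it experimentally. We do not know whether another efficiently computable metric gives an exponent below $L$.

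# Appendix

## A Background on definable families

We use the following standard facts (van den Dries, 1998, Chapters 1, 3, 6 and 7). All of them hold with parameters.

- **(O1)** Sets described by first-order formulas in definable data are definable. In particular, derivatives of definable functions are definable.
- **(O2)** From a definable family of nonempty sets, one can select a point of each set by a definable map.
- **(O3)** Let $u$ be a definable map on $E\subseteq\mathbb R^n$. Outside a definable null set, each point of $E$ has a neighborhood in $\mathbb R^n$ that lies in $E$ and on which $u$ is $C^2$.
- **(O4)** The members of a definable family of subsets of $\mathbb R$ have a bounded number of components. For a definable family of functions of one variable, each domain splits into a bounded number of points and open intervals, with the function $C^1$ and monotone on each interval.

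We also verify the remark after Assumption 5.1. Let $\sigma$ be definable and $C^2$, with $\sigma,\sigma',\sigma''$ bounded. Near $+\infty$, both $\sigma'$ and $\sigma''$ are monotone and of constant sign. Their primitives are bounded, so $|\sigma'|$ and $|\sigma''|$ are nonincreasing there. Hence
$$\tfrac s2|\sigma'(s)|\le|\sigma(s)-\sigma(s/2)|=O(1),\qquad \tfrac s2|\sigma''(s)|\le|\sigma'(s)-\sigma'(s/2)|=O(1/s).$$
The same argument applies near $-\infty$, so $|\sigma''(s)|=O(\langle s\rangle^{-2})$.

## B Proofs for Section 4

### B.1 Proof of Proposition 4.2

The gradient bound is the case $k=1$ of the definition. Since $D_ug$ is a symmetric bilinear form, $|D_ug(v,w)|\le A\|u\|_x\|v\|_x\|w\|_x$. The second identity in (1) gives $\|\Gamma(v,v)\|_x\le\frac32A\|v\|_x^2$. The first identity then gives the Hessian bound. ∎

### B.2 Proof of Theorem 4.3

We treat $\omega$, $\tau$ and $\eta$ as additional parameters. By (O1) and (O2), each set and map constructed below belongs to one of finitely many definable families. The bounds supplied by (O4) therefore depend only on the original family.

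**Part (i).** The number of components is bounded by (O4). For $y\in\operatorname{Val}(H,\omega)$, choose definably a point $x(y)\in\operatorname{Crit}(H,\omega)$ with $H(x(y))=y$. Split $\operatorname{Val}(H,\omega)$ into boundedly many points and open intervals on which $x(\cdot)$ is $C^1$ and every $Z_j\circ x$ is monotone. On each interval,
$$1=dH[x'(y)]\le\sum_j\omega_j|(Z_j\circ x)'(y)|.$$
Integrating and using $|Z_j|\le1$ shows that the interval has length at most $2\sum_j\omega_j$.

**Part (ii).** Put
$$Q=\sum_j\frac{\omega_j^2}{\tau_j},\qquad J=\{j:\omega_j\le\eta\tau_j\},\qquad s=\sum_{j\notin J}\omega_j.$$
Then $s\le Q/\eta$. Let $P=\prod_j(-2\tau_j,2\tau_j)$. Call a definable subset of $P$ *small* if its volume is at most $C\eta\operatorname{vol}P$, with $C$ depending only on the family.

*Step 1: derivatives of bounded functions.* Let $u$ be definable on $E\subseteq P$, with $|u|\le U$. We claim that on $E$, outside a small set,
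$$|\partial_ku|\le\frac U{\eta\tau_k}\qquad\text{for all }k.\tag{6}$$
The derivatives exist outside a null set by (O3). On each line parallel to the $k$th axis, (O4) gives $\int|\partial_ku|\le CU$. So (6) fails on a subset of that line of length at most $C\eta\tau_k$. Fubini's theorem proves the claim.

*Step 2: branches of values.* For $b\in P$, write $H_b=H-b\cdot Z$. Let $\omega^\circ$ be $\omega$ with its entries in $J$ replaced by zero. By part (i), applied to the family with the extra parameter $b$, the set $\operatorname{Val}(H_b,\omega^\circ)$ has at most $C_1$ components, each of length at most $C_1s$.

Let $V_i(b)$ be the infimum of the $i$th component from the left. Let $\Sigma_i(b)$ be the set of points of $\operatorname{Crit}(H_b,\omega^\circ)$ whose value lies in that component. If there is no $i$th component, set $V_i(b)=0$ and $\Sigma_i(b)=\emptyset$. Thus
$$0\le H_b(x)-V_i(b)\le C_1s\qquad(x\in\Sigma_i(b)).\tag{7}$$

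Put $C_2=C_1+1$. We claim that for $b$ outside a small set, and for all $i$ and $j$,
$$|Z_j(x)+\partial_jV_i(b)|\le\frac{C_2s}{\eta\tau_j}\qquad\text{for every }x\in\Sigma_i(b).\tag{8}$$

Fix $i$ and $j$. Let $E$ be the set of $b$ at which $V_i$ is differentiable and (8) fails. For $b\in E$, choose a violating point $x(b)$ definably, and put $y(b)=H_b(x(b))$. By (O3), for almost every $b\in E$,
$$\partial_jy(b)=-Z_j(x(b))+\sum_{k\notin J}w_k\,\partial_j(Z_k\circ x)(b),\qquad|w_k|\le\omega_k.$$
Apply (6) to each $Z_k\circ x$ with $U=1$, and to $y-V_i$ with $U=C_1s$. Outside a small set we obtain
$$|\partial_jy+Z_j(x(b))|\le\frac s{\eta\tau_j},\qquad|\partial_jy-\partial_jV_i|\le\frac{C_1s}{\eta\tau_j}.$$
Together these contradict the choice of $x(b)$. Hence $E$ is small, which proves (8).

*Step 3: second derivatives.* Put $U_j=1+C_2s/(\eta\tau_j)$. Outside a small set, $|\partial_jV_i|\le U_j$. Where $\Sigma_i(b)\ne\emptyset$ this follows from (8). On the remaining set $V_i=0$, so its derivative vanishes almost everywhere there.

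Now apply (6) to $\partial_jV_i$ on the set where this bound holds. We obtain a small set $\mathcal B$ such that, at every $b\in P\setminus\mathcal B$, the bound (8) holds, each $V_i$ is $C^2$ near $b$, and
$$|\partial_k\partial_jV_i(b)|\le\frac{U_j}{\eta\tau_k}\qquad\text{for all }j,k.$$
Let $j,k\in J$. By symmetry of second derivatives we may assume $\tau_j\le\tau_k$. Then, outside $\mathcal B$,
$$\omega_j\omega_k|\partial_k\partial_jV_i|\le\frac{\omega_j\omega_k}{\eta\sqrt{\tau_j\tau_k}}+C_2s\,\frac{\omega_j}{\eta\tau_j}\,\frac{\omega_k}{\eta\tau_k}\le\frac Q\eta+C_2s.\tag{9}$$

*Step 4: a good box around $a$.* Thicken $\mathcal B$, inside $P$, by $\eta\tau_k$ in the $k$th direction. By (O4), this adds length at most $C\eta\tau_k$ on each line in that direction, so the result is small. Do this successively for $k=1,\dots,n$.

The vector $a$ is uniform on a box of volume $2^{-n}\operatorname{vol}P$. Therefore, with probability at least $1-C\eta$, the box $a+\prod_j[-\eta\tau_j,\eta\tau_j]\subset P$ does not meet $\mathcal B$. Fix such an $a$.

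*Step 5: cancellation.* Let $x\in\operatorname{Crit}(H_a,\omega)$, with multipliers $w$. Let $w^J$ agree with $w$ on $J$ and vanish elsewhere, and put $b=a+w^J$. The segment from $a$ to $b$ avoids $\mathcal B$. Moreover
$$dH_b(x)=\sum_{k\notin J}w_k\,dZ_k(x),$$
so $x\in\Sigma_i(b)$ for some $i$. By (7), (8) and the bound $|w_j|\le\eta\tau_j$ on $J$,
$$H_a(x)=H_b(x)+w^J\cdot Z(x)=V_i(b)-w^J\cdot\operatorname{grad}V_i(b)+O(s).$$
By Taylor's theorem and (9), the right side equals $V_i(a)+O(Q/\eta+s)$.

Thus $\operatorname{Val}(H_a,\omega)$ lies within distance $CQ/\eta$ of the at most $C_1$ numbers $V_i(a)$. Replacing $\eta$ by $\eta/C$ completes the proof. ∎

## C Proofs for Sections 5 and 6

### C.1 Proof of Theorem 5.2

Fix $x$ and $v=(\dot W_l,\dot b_l)_l$, and suppress the sample index. Derivatives of network quantities are taken along $x+tv$ at $t=0$.

*First derivatives.* By induction, $\|y_l\|\le Cr^l$. Also $\|W_l\|\le r$ for $l\ge2$. We have $y_0'=0$, $\|y_l'\|\le B\|z_l'\|$ and
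$$z_l'=\dot W_ly_{l-1}+\dot b_l+W_ly_{l-1}'.$$
A second induction gives $\|z_l'\|\le Cr^{l-1}\|v\|$. Both $\psi$ and the cross-entropy are Lipschitz, and $\lambda_j+2l_j\le2L$. Hence
$$|d\phi_j[v]|\le Cr^{l_j-1}\|v\|,\qquad r^{L-2}\|v\|^2\le\|v\|_x^2\le Cr^{2L-2}\|v\|^2.\tag{10}$$

*A composition rule.* Let $\chi\in\{\sigma,\psi\}$ and $0<\rho\le1$. Suppose a scalar function $u(t)$ satisfies $|u'|\le\rho\langle u\rangle^\kappa$, and $|u^{(k)}|\le C\rho^2$ for $2\le k\le p+1$. Then
$$|(\chi\circ u)^{(k)}|\le C'\rho^2\qquad(2\le k\le p+1).\tag{11}$$
To see this, expand by the chain rule. One term is $\chi'(u)u^{(k)}=O(\rho^2)$. Every other term is $\chi^{(m)}(u)$ times a product of $m\ge2$ derivatives of $u$. Each of these $m$ factors is $O(\rho\langle u\rangle^\kappa)$, while $\chi^{(m)}(u)=O(\langle u\rangle^{-\kappa m})$. So the term is $O(\rho^m)$.

*Higher derivatives.* Let $\|v\|_x\le1$ and put $\rho_l=r^{(l-L)/2}$. By (3) and $\psi'(s)=\langle s\rangle^{-\kappa}$,
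$$\|v\|^2\le r^{2-L}\le1,\qquad|z_{l,m}'|\le\rho_l\langle z_{l,m}\rangle^\kappa\quad(l<L).$$
We claim that
$$\|z_l^{(k)}\|\le C\rho_l^2\qquad(1\le l\le L,\ 2\le k\le p+1).\tag{12}$$
For $l=1$ the left side is zero. Suppose (12) holds for some $l<L$. Then (11) gives $\|y_l^{(k)}\|\le C\rho_l^2$ for $k\ge2$, and
$$z_{l+1}^{(k)}=W_{l+1}y_l^{(k)}+k\,\dot W_{l+1}y_l^{(k-1)}.$$
The first term has norm at most $Cr\rho_l^2=C\rho_{l+1}^2$. For $k\ge3$, the second has norm at most $C\rho_l^2$. For $k=2$, it has norm at most $Cr^{l-1}\|v\|^2\le C\rho_{l+1}^2$. This proves (12).

For the loss, let $c^*$ index a largest logit at $t=0$, and put $u_c=z_{L,c}-z_{L,c^*}$. At $t=0$ we have $u_c\le0$ and $|u_c'|\le\langle u_c\rangle^\kappa$. By (12), $|u_c^{(k)}|\le C$ for $k\ge2$. Therefore
$$|(e^{u_c})^{(k)}|\le Ce^{u_c}\langle u_c\rangle^k\le C'\qquad(0\le k\le p+1).$$
Since $f_i=-u_{c_i}+\log\sum_ce^{u_c}$ and the sum is at least one, $|f_i^{(k)}|\le C$ for $2\le k\le p+1$.

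Applying (11) with $\chi=\psi$ to the remaining nonlinear $\phi_j$, and using homogeneity in $v$, we conclude that
$$|D^k\phi_j[v]|\le Cr^{-\lambda_j}\|v\|_x^k\quad(2\le k\le p+1),\qquad|d\phi_j[v]|\le r^{-\lambda_j/2}\|v\|_x.\tag{13}$$
The second bound is immediate from (3). So all the $\phi_j$, including the $f_i$, are of class $(g,p)$. The same then holds for $f$.

*Regularity.* Differentiating (3) gives
$$D_ug(v,v)=\sum_j\lambda_j\frac{dr[u]}r\,r^{\lambda_j}d\phi_j[v]^2+2\sum_jr^{\lambda_j}\,d\phi_j[v]\operatorname{Hess}\phi_j[u,v].$$
Since $|dr[u]|\le\|u\|\le\|u\|_x$, the first sum is at most $L\|u\|_x\|v\|_x^2$ in absolute value. By (13) and symmetry of the Hessian, the second is at most $C\|u\|_x\|v\|_x^2$. Proposition 4.2 now gives (a).

*Other metrics.* If $g\le Cg'$, every function of class $(g,p)$ is of class $(g',p)$. The metrics $r^{2L-2}g^{\rm Euc}$ and $g^{\rm w}$ are regular, because $r\ge1$ and $|dr[u]|\le\|u\|$. With (10), this proves (b).

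In case (c), $\|z_1'\|\le C\|v_1\|$ and $\|z_2'\|\le C(\|v_2\|+r\|v_1\|)$. Substituting in (3) gives $g\le Cg^{\rm w}$. Finally, take $W_2=0$ and $v_2=0$. Then $z_2'=0$, so $g(v,v)\le Cr\|v_1\|^2$, whereas $g^{\rm w}(v,v)=r^2\|v_1\|^2$. Letting $\|b_2\|\to\infty$ rules out a reverse bound. ∎

### C.2 Straight steps

**Lemma C.1.** *Let $g$ be $A$-regular and let $\|v\|_x\le1/A$. For $t\in[0,1]$ and all $w$,*
$$\|v\|_{x+tv}\le2\|v\|_x,\qquad e^{-1}\|w\|_x\le\|w\|_{x+tv}\le e\|w\|_x.$$

*Proof.* Assume $v,w\ne0$, and let $n(t)=\|v\|_{x+tv}$. Regularity gives $|(1/n)'|\le A/2$. Hence $1/n(t)\ge1/n(0)-A/2\ge1/(2n(0))$. It follows that $\big|\frac d{dt}\log\|w\|_{x+tv}\big|\le An(t)/2\le1$. ∎

**Lemma C.2.** *Let $g$ be $A$-regular, and let $F$ be of class $(g,p)$ with constant $K$ on the closed Euclidean unit ball around $x_t$. Take $M=(p+1)(2KA^p+1)$. Then the step (5) satisfies $\|v_t\|\le1$ and*
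$$F(x_t)-F(x_{t+1})\ge c\,\|\operatorname{grad}^gF(x_{t+1})\|_{x_{t+1}}^{(p+1)/p},$$
*where $c>0$ depends only on $A$, $K$ and $p$.*

*Proof.* Write $x=x_t$, $v=v_t$ and $s=\|v\|_x$. If $s>1/A$, the sum in (5) has absolute value at most $2KA^ps^{p+1}$, which forces $m_t(v)>0$. So $\|v\|\le s\le1/A$.

By Lemma C.1, the Taylor remainder of order $p$ for $F(x+v)$ is at most $K(2s)^{p+1}/(p+1)!\le2Ks^{p+1}$. Since $m_t(v)\le0$,
$$F(x+v)-F(x)\le-\frac M{p+1}s^{p+1}+2Ks^{p+1}\le-s^{p+1}.$$

By polarization and Lemma C.1, $dF(x+v)[w]$ differs from its Taylor polynomial of degree $p-1$ in $v$ by at most $Cs^p\|w\|_x$. Stationarity of $m_t$ says that this polynomial equals $-Ms^{p-1}g_x(v,w)$. Thus
$$|dF(x+v)[w]|\le(C+M)s^p\|w\|_x\le e(C+M)s^p\|w\|_{x+v}.$$
Combining the last two displays proves the lemma. ∎

**Proof of Proposition 6.1.** Let $s=\|v\|_x$ and $\tilde v=v/\sqrt{1+A^2s^2}$. Then $\|\tilde v\|_x\le\min\{s,1/A\}$ and $\|v-\tilde v\|_x\le As^2$. By Taylor's theorem and Lemma C.1,
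$$f(x+\tilde v)\le f(x)+df[\tilde v]+2Ks^2\le f(x)+df[v]+K(A+2)s^2.\qquad∎$$

### C.3 Proof of Theorem 5.3

All constants below are independent of $h\in(0,1/2]$ and of $a$.

*Confinement.* Let $\Delta$ be an explicit upper bound for $f(x_0)$. Put $R_0=\sqrt\Delta+3$ and
$$\Omega=\{x:h\|x-x_0\|<R_0\}.$$
On $\Omega$ we have $r\le C/h$. By (10), the function $\sum_ja_j\phi_j$ is $C\gamma h$-Lipschitz there. Choose $\gamma\in(0,1]$ so that it is $\delta h$-Lipschitz. By Theorem 5.2, $F$ is of class $(g,p)$ on $\Omega$ with an explicit constant $K\ge1$. Take $M$ from Lemma C.2.

Suppose $x\in\Omega$ and $F(x)\le F(x_0)$, and put $s=h\|x-x_0\|$. Then
$$f(x)-f(x_0)+s^2-\delta s\le F(x)-F(x_0)\le0.$$
Since $f\ge0$, this gives
$$s\le\sqrt\Delta+1,\qquad f(x)\le f(x_0)+\delta^2/4,\qquad F(x_0)-F(x)\le\Delta+1.\tag{14}$$
In particular, the closed unit ball around $x$ lies in $\Omega$. By Lemma C.2 and induction, $F(x_t)$ is nonincreasing and every iterate satisfies (14). All iterates therefore lie in the open set
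$$X=\{x\in\Omega:f(x)<\Delta+1\}.$$

*From Riemannian to Euclidean stationarity.* Let $\beta_t=\|\operatorname{grad}^gF(x_t)\|_{x_t}\le K$. If $\beta_t\le h^L$, then (10) gives $\|\operatorname{grad}F(x_t)\|\le Cr^{L-1}h^L\le C'h$. Consequently
$$\|\operatorname{grad}f(x_t)\|\le(C'+2R_0+1)h.$$
Define $C_0=C'+2R_0+1$. With $h=\varepsilon/C_0$, we have $\beta_t>h^L$ for all $t<T$.

*Counting steps.* Put $q=(p+1)/p\in(1,2]$. Consider the scales $\beta=K2^{-k}>h^L$ with $k\ge0$. Their number $S$ is at most $C\log(1/h)$. Let $N_\beta$ count the indices $1\le t<T$ with $\beta/2<\beta_t\le\beta$, so that $T\le1+\sum_\beta N_\beta$.

By Lemma C.2 and monotonicity, the values $F(x_t)$ at these indices are pairwise at least $c(\beta/2)^q$ apart. So if they are covered by $m$ intervals of total length $\mu$, then
$$N_\beta\le m+C\mu\beta^{-q}.\tag{15}$$
By (14), one interval of length $\Delta+1$ covers them. Hence $N_\beta\le C\beta^{-q}$, and summing over the scales gives $T\le Ch^{-Lq}$. This proves (a).

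*The tame case.* On $X$, all pre-activations are $O(h^{-L})$, and $0\le f_i\le N(\Delta+1)$. Since $\psi=\operatorname{arsinh}$, we have $|\phi_j|\le\mu_j$ on $X$, where
$$\mu_j=C/h\ \text{ for the coordinates of }x,\qquad\mu_j=C\log(1/h)\ \text{ for all other }j.$$
Set
$$Z_j=\phi_j/\mu_j,\qquad H=f+h^2\|x-x_0\|^2,\qquad\tau_j=\gamma\mu_jh^{l_j}.$$
Then $F=H-\sum_j(\mu_ja_j)Z_j$. The triples $(X,H,Z)$ lie in one definable family, whose parameters are the data, $x_0$, $h$, $\Delta$ and the $\mu_j$.

Suppose $G=\operatorname{grad}^gF(x)$ satisfies $\|G\|_x\le\beta$ at some $x\in X$. By (3),
$$dF(x)=\sum_j\mu_j\,r^{\lambda_j}\,d\phi_j[G]\;dZ_j(x).$$
By (13), the $j$th coefficient has absolute value at most $\omega_j:=C\beta\mu_jh^{-\lambda_j/2}$. So the values counted by $N_\beta$ lie in $\operatorname{Val}(F,\omega)$.

For the coordinates of $x$, we have $\lambda_j=L-2$ and $l_j=1$. For all other $j$, we have $\lambda_j\le L-1$ and $\lambda_j+l_j=L$. Therefore
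$$\sum_j\omega_j\le C\beta h^{-L/2},\qquad\sum_j\frac{\omega_j^2}{\tau_j}\le C\beta^2\sum_j\mu_jh^{-\lambda_j-l_j}\le C\beta^2h^{-L}\log(1/h).\tag{16}$$

Theorem 4.3(i), with $a$ as a further parameter, combines with (15) and (16) to give
$$N_\beta\le C+Ch^{-L/2}\beta^{-1/p}.$$
Summing over $\beta>h^L$ gives $T\le Ch^{-L/2-L/p}$. This proves (b).

For (c), the numbers $\mu_ja_j$ are independent and uniform on $[-\tau_j,\tau_j]$. Apply Theorem 4.3(ii) at each of the $S$ scales with $\eta=\delta/S$, and put $\Lambda=h^{-L}\log^2(1/h)$. With probability at least $1-\delta$, at every scale the set $\operatorname{Val}(F,\omega)$ is covered by $C$ intervals of total length $C\Lambda\beta^2$. Together with the bound used for (a), this yields
$$N_\beta\le C+C\beta^{-q}\min\{1,\Lambda\beta^2\}\le C'\Lambda^{q/2},$$
because $\min\{1,u\}\le u^{q/2}$ for $u\ge0$. Hence
$$T\le1+C'S\Lambda^{q/2}\le Ch^{-Lq/2}\log^3(1/h).\qquad∎$$

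### C.4 Proof of Proposition 5.4

Choose $m\ge1$ with $2L(1-1/L)^m\le\nu$. Put $R=1/(4m\varepsilon)$, which exceeds one for small $\varepsilon$, and define
$$\rho_k=R^{\,1-(1-1/L)^k}\qquad(0\le k\le m).$$
Then $1=\rho_0<\dots<\rho_m$ and $\rho_k^L=R\rho_{k-1}^{L-1}$. For $1\le k\le m$, include the input $\rho_k^{-L}/\sqrt2$ with label 1 and its negative with label 2. Thus $N=2m$.

The difference of the two logits is $\mu\xi+\zeta$, where $\mu=(W_{L,1}-W_{L,2})W_{L-1}\cdots W_1$ and $\zeta$ is linear in the biases. With $\ell(u)=\log(1+e^{-u})$,
$$f=\frac1{2m}\sum_{k=1}^m\Big[\ell\big(\mu\rho_k^{-L}/\sqrt2+\zeta\big)+\ell\big(\mu\rho_k^{-L}/\sqrt2-\zeta\big)\Big].$$

Let $x_0$ have zero biases, $W_l=1$ for $l<L$, and $W_L=(1,-1)^T/\sqrt2$. At the point $sx_0$ we have $\zeta=0$, $\mu=\sqrt2s^L$ and $\operatorname{grad}\mu=\sqrt2s^{L-1}x_0$. Since $f$ is even in $\zeta$,
$$\operatorname{grad}f(sx_0)=-G(s)\,x_0,\qquad G(s)=\frac1m\sum_{k=1}^m\frac{s^{L-1}\rho_k^{-L}}{1+\exp((s/\rho_k)^L)}\le\frac1s.$$
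So $x_t=s_tx_0$, where $s_0=1$ and $s_{t+1}=s_t+\alpha_tG(s_t)$.

For $s\in[\rho_{k-1},\rho_k]$, the $k$th term alone gives
$$G(s)\ge\frac1{m(1+e)R}>\varepsilon.$$
Since $\|x_0\|\ge1$, the method cannot reach gradient norm $\varepsilon$ before $s_t>\rho_m$.

For $1\le s\le\rho_m$,
$$\|\operatorname{Hess}f(sx_0)\|\ge\frac{\partial^2f}{\partial b_1^2}(sx_0)=\frac{2s^{2L-2}}m\sum_{k=1}^m\ell''\big((s/\rho_k)^L\big)\ge\frac{2\ell''(1)}m\,s^{2L-2}.$$
Under either step size condition, it follows that $\alpha_t\le Cs_t^{2-2L}$ while $s_t\le\rho_m$. Then $s_{t+1}\le s_t(1+Cs_t^{-2L})$. As $s_t\ge1$, this implies $s_{t+1}^{2L}\le s_t^{2L}+C'$.

The number of steps is therefore at least $(\rho_m^{2L}-1)/C'$, which is at least $c\,\varepsilon^{-2L+\nu}$ for small $\varepsilon$. ∎
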